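# Optimal and adaptive L¹ rates for smoothing densities in non-parametric state space models

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a state space model whose transition and emission densities are both learned from $n$ consecutive state–observation pairs. The states and observations lie in regular compact subsets of $\mathbb R^d$ and $\mathbb R^{d'}$. The model is bounded and mixing, and its initial density is either stationary or known and bounded. We determine the minimax $L^1$ rates for the filtering and smoothing densities over Hölder classes, uniformly in time and in the observed sequence. For smoothness $\zeta$ the rate is $n^{-\zeta/(2\zeta+d+d')}$, whereas the earlier bound was $(\log n/n)^{\zeta/(2\zeta+d+\max(d,d'))}$. A single estimator attains these rates for every smoothness up to a prescribed order. When the smoothness differs between the variables, smoothing can be strictly harder than filtering.

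**Keywords** Adaptive estimation · Filtering · Minimax rates · Smoothing · State space models

**AMS Classifications** 62M20 · 62G07 · 62C20 · 62M05

## 1 Introduction

In a state space model, a Markov chain $\{S_t\}$ is seen only through noisy observations $\{Y_t\}$. Inference on $S_t$ rests on its conditional density $f_{t|T}$ given $T$ observations. This is called the filtering density when $T=t$ and the smoothing density when $T>t$. Both are computed from the transition density $a$ and the emission density $b$. Under mixing conditions the recursions forget their initial condition, so that local errors do not accumulate (Del Moral and Guionnet 2001; Le Gland and Oudjane 2004; Cappé et al. 2005).

Monbet, Ailliot and Marteau (2008) studied the case where $a$ and $b$ are unknown, but both components have been recorded during a learning period of length $n$. Their motivation was the reconstruction of wave heights from wind records. For densities of smoothness $\zeta\ge2$, with $a$ bounded away from zero, they showed that kernel plug-in estimates of $f_{t|T}$ have $L^1$ error of order at most

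$$
(\log n/n)^{\zeta/(2\zeta+2d)}+(\log n/n)^{\zeta/(2\zeta+d+d')}, \tag{1}
$$

uniformly in $t$, $T$ and the observations. The two terms are the uniform estimation errors of $a$ and $b$.

Related time-uniform bounds were later obtained for finitely many hidden states (De Castro et al. 2017), for kernels approximated from function evaluations (Cantelobre et al. 2024), and for misspecified dynamics with a known emission density (González et al. 2026). Filters built from state–observation examples were developed by Fukumizu et al. (2013), Kanagawa et al. (2016), Lguensat et al. (2017) and Al-Jarrah et al. (2024). To our knowledge, (1) has remained the best bound for the problem of Monbet et al., and no lower bound was available.

In this paper we find the exact rates. Let the stationary density of $(S_{t-1},S_t)$ have smoothness $\alpha_B$ in its first variable and $\alpha_F$ in its second. Let that of $(S_t,Y_t)$ have smoothness $\beta$ in the state and $\beta'$ in the observation. Put

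$$
\psi_F=n^{-\alpha_F/(2\alpha_F+d)},\qquad \psi_B=n^{-\alpha_B/(2\alpha_B+d)},\qquad \psi_b=n^{-1/(2+d/\beta+d'/\beta')}. \tag{2}
$$

For bounded mixing models on regular compact domains, started from the stationary density or from a known bounded one, **the minimax rate is $\psi_b+\psi_F$ for filtering and $\psi_b+\psi_F+\psi_B$ for smoothing**. This improves on (1) in several ways.

- With a common smoothness $\zeta$, both rates are $n^{-\zeta/(2\zeta+d+d')}$. The logarithm and the whole first term of (1) disappear. When $d>d'$, the smoothing densities are thus learned polynomially faster than $a$ itself.
- The estimator needs the boundedness and mixing constants and an upper bound on the smoothness, but not the smoothness itself. Exponents below 2 are allowed.
- The transition density may vanish, provided that one of its iterates and $b$ are bounded below.
- The filtering rate does not involve $\alpha_B$. When $\alpha_B=0$, the filter is still learned at a polynomial rate, but no estimator of the smoother is uniformly consistent.

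The restriction on the initial density is not needed for (1). Without it our bounds acquire a term that decays geometrically in $t$, and we show that some such restriction is necessary when $d>d'$.

Our estimator differs from that of Monbet et al. The recursions use $a$ only through its action on functions. We estimate this action directly, uniformly over a class of functions which the estimated recursion never leaves. The price is that of a $d$-dimensional problem. Comparable gains from operator norms appear in Klopp and Verzelen (2019) for graphons and in Löffler and Picard (2021) for transition operators. Resolutions are chosen by the methods of Lepski (1991) and Goldenshluger and Lepski (2011). Smoothing relies on the two-filter formula (see Briers et al. 2010). The exponent in $\psi_b$ is the usual one for conditional densities (see Li et al. 2022).

Section 2 describes the model and the estimates. Filtering is treated in Sect. 3 and smoothing in Sect. 4. Section 5 contains the lower bounds. In Sect. 6 we show that, when $d<2\zeta+d'$, the forecast of the state can be estimated at a still faster rate.

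## 2 Problem statement

### 2.1 State space model

The sets $\mathcal S\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R^{d'}$ are compact, have non-empty interior, and are rescaled to have volume one. Densities are taken with respect to Lebesgue measure. We assume that both sets are *regular*: each has a nested sequence of finite Borel partitions whose cells of level $j\ge0$ have diameter at most $c_*2^{-j}$ and volume at least $2^{-jd}/c_*$ (respectively $2^{-jd'}/c_*$). Cubes and their bi-Lipschitz images, such as convex bodies, are regular. Periodic models can be viewed as models on a cube.

**(M1)** $\{S_t\}$ is a Markov chain on $\mathcal S$ with transition density $a(s'|s)$, and $S_0$ has density $\xi_0$.

**(M2)** Given the chain, the $Y_t$ are independent and $Y_t$ has density $b(\cdot|S_t)$ on $\mathcal Y$.

We write $b_y=b(y|\cdot)$, and $a^{(m)}$ for the $m$-step transition density. The following is assumed throughout, for given $\kappa_0>1$ and $m\ge1$.

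$[\mathcal A]$

1. $a\le\kappa_0$, $b\le\kappa_0$ and $a^{(m)}\ge1/\kappa_0$.
2. $\int b_y\ge1/\kappa_0$ for all $y$. If $m\ge2$, then also $b\ge1/\kappa_0$.

The case $m=1$ corresponds to the assumptions of Monbet et al. (2008). The chain has a stationary density $f$, and $1/\kappa_0\le f\le\kappa_0$. Set

$$
q_1(s,s')=f(s)a(s'|s),\qquad q_2(s,y)=f(s)b(y|s),\qquad a^*(s|s')=q_1(s,s')/f(s').
$$

We call $(a^*,b)$ the *reversed model*. Put $\kappa=\kappa_0^3$. Then $q_1,q_2\le\kappa$, and both $(a,b)$ and $(a^*,b)$ satisfy $[\mathcal A]$ with constant $\kappa$. In particular, in both models,

$$
\kappa^{-2}\le\int a(s'|s)b_y(s')\,ds'\le\kappa. \tag{3}
$$

Our condition on the initial density is

$[\mathcal I]$ Either $\xi_0=f$, or $\xi_0$ is known and $\xi_0\le\kappa_0$.

### 2.2 Filtering and smoothing recursions

For $g\ge0$ let $N(g)=g/\int g$, with $N(g)=1$ if $\int g=0$. The triangle inequality gives

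$$
\|N(g)-N(g')\|_1\le 2\|g-g'\|_1\Big/\int g'. \tag{4}
$$

Let $A\xi=\int a(\cdot|s)\xi(s)\,ds$. Given an observed sequence $y_1^T=(y_1,\dots,y_T)$, the prediction and filtering densities are defined by $f_{0|0}=\xi_0$ and

$$
p_t=Af_{t-1|t-1},\qquad f_{t|t}=\Pi_tf_{t-1|t-1},\qquad\text{where }\ \Pi_t\xi=N(b_{y_t}A\xi).
$$

We call $\Pi_t$ the forward operator and write $\Pi_{r,t}=\Pi_t\cdots\Pi_{r+1}$, with $\Pi_{t,t}$ the identity.

Let $G_r(s,s')=a(s'|s)b_{y_r}(s')$ and $h_{r,t}=G_{r+1}\cdots G_t1$, with $h_{t,t}=1$. By Bayes' formula, $f_{t|T}=N(f_{t|t}h_{t,T})$.

Now run the filter of the reversed model, started from $f$, on $y_T,y_{T-1},\dots$. Its successive prediction densities are $p_T^*=f$ and $p_t^*=A^*N(b_{y_{t+1}}p_{t+1}^*)$, where $A^*$ is associated with $a^*$. Since $A^*(b_{y_{t+1}}fh_{t+1,T})=fh_{t,T}$, induction yields the two-filter formula

$$
p_t^*=N(fh_{t,T}),\qquad f_{t|T}=N(f_{t|t}\,p_t^*/f). \tag{5}
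$$

Finally, put

$$
Qw=A(fw)=\int w(s)q_1(s,\cdot)\,ds,\qquad Q^*w=A^*(fw)=\int q_1(\cdot,s')w(s')\,ds'.
$$

### 2.3 Non-parametric estimates for the state space model

The learning sequence $X_0,(X_1,Z_1),\dots,(X_n,Z_n)$, with $n\ge2$, is a trajectory of states and observations from the model. The law of $X_0$ is arbitrary.

*Projection kernels.* Fix an integer $\ell\ge1$. Let $V_j$ be the space of functions on $\mathcal S$ that are polynomials of degree less than $\ell$ on each cell of level $j$. These spaces are nested and have dimension $O(2^{jd})$. Let $\mathbb B_j$ be the unit ball of $V_j$ for the supremum norm, and let $P_j$ be the orthogonal projection onto $V_j$. Its kernel vanishes unless both arguments lie in the same cell $E$, and then

$$
|P_j(s,s')|\le\Lambda/|E|, \tag{6}
$$

where $\Lambda$ does not depend on $j$ or $E$. Indeed, a rescaled cell is a subset of a fixed ball and has volume bounded below. By the Remez inequality (Brudnyi and Ganzburg 1973), the $L^2$ norm on such a set controls the supremum of a polynomial of degree less than $\ell$, with a uniform constant.

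Hence $P_j$ has norm at most $\Lambda$ on $L^1$ and on $L^\infty$, and $\sup_E|v|\le\Lambda|E|^{-1}\int_E|v|$ for $v\in V_j$. Define $P_k'$ on $\mathcal Y$ in the same way. For a pair $i=(j,k)$, put $P_i=P_j\otimes P'_k$.

*Truncation.* For $v\in V_j$, define $[v]_j$ in two steps. First set $v$ to zero on each cell of level $j$ where the mean of $|v|$ exceeds $2\kappa$. Then clip the result to $[0,\kappa]$. Thus $[v]_j$ belongs to

$$
U_j=\{(v\vee0)\wedge\kappa:\ v\in2\kappa\Lambda\,\mathbb B_j\}.
$$

Moreover,

$$
\|[v]_j-p\|_1\le\|v-p\|_1\qquad\text{whenever }0\le p\le\kappa, \tag{7}
$$

because $\int_E|v-p|\ge\kappa|E|\ge\int_Ep$ on a discarded cell.

*Thresholds.* For a constant $\lambda\ge1$, to be fixed in Lemma 1, let

$$
\sigma_{jk}=\lambda\sqrt{2^{kd'}(2^{jd}+\log n)/n},\qquad \sigma_j=\sigma_{j0}.
$$

Put $I=\{(j,k):\sigma_{jk}\le\lambda\}$ and $J=\max\{j:\sigma_j\le\lambda\}$.

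*Emission density.* Write $\|g\|_{1,\infty}=\sup_y\int|g(s,y)|\,ds$. For $i=(j,k)\in I$, set

$$
\tilde q_i(s,y)=\frac1n\sum_{r=1}^nP_j(X_r,s)P_k'(Z_r,y),\qquad
R(i)=\max_{i'\in I}\big(\|\tilde q_{i'}-\tilde q_{i\wedge i'}\|_{1,\infty}-2\sigma_{i'}\big)_+,
$$

where $\wedge$ acts coordinatewise. Let $\hat\imath=(\hat\jmath,\hat k)$ minimize $R(i)+2\sigma_i$ over $I$, and define

$$
\hat f=\Big[\int\tilde q_{\hat\imath}(\cdot,y)\,dy\Big]_{\hat\jmath}\vee\kappa^{-1},\qquad
\hat b_y=[\tilde q_{\hat\imath}(\cdot,y)]_{\hat\jmath}\big/\hat f .
$$

*Prediction.* For a function $w$ on $\mathcal S$, let

$$
\hat Q_jw=\frac1n\sum_{r=1}^nw(X_{r-1})P_j(X_r,\cdot),
$$

$$
j(w)=\min\{j\le J:\ \|\hat Q_jw-\hat Q_lw\|_1\le4\sigma_l\ \text{ for all } j\le l\le J\}.
$$

*Filter.* Take $w_0=1$ in the stationary case and $w_0=\xi_0/\hat f$ otherwise. Let $c_0=1$. For $t\ge1$, define

$$
\begin{gathered}
\hat p_t=\big[\hat Q_{j(w_{t-1})}w_{t-1}/c_{t-1}\big]_{j(w_{t-1})},\qquad
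\hat f_{t|t}=N(\hat b_{y_t}\hat p_t),\\
c_t=\int\hat b_{y_t}\hat p_t,\qquad w_t=\hat b_{y_t}\hat p_t/\hat f .
\end{gathered} \tag{8}
$$

If $c_{t-1}=0$, put $\hat p_t=1$. In the proofs, $\hat f_{0|0}$ stands for $\xi_0$.

*Smoother.* Define $\hat Q_j^*$ by exchanging $X_{r-1}$ and $X_r$ in $\hat Q_j$. Run (8) on $y_T,y_{T-1},\dots$, starting from $w_0=1$, with $\hat Q^*_j$ in place of $\hat Q_j$ throughout. Call the successive predictions $\hat p_T^*,\hat p_{T-1}^*,\dots$, and set

$$
\hat f_{t|T}=N(\hat f_{t|t}\,\hat p_t^*/\hat f),\qquad t<T. \tag{9}
$$

## 3 L¹ convergence of filtering densities

We first bound the error made in one step of (8) (Proposition 1). The forgetting of the exact filter (Proposition 2) then allows these errors to be summed.

The letters $C,c$ denote positive constants depending only on $\kappa_0,m,\ell$ and the two domains. In statements involving $[\mathcal B]$ below, they may also depend on $\lambda$ and the parameters of $[\mathcal B]$. They never depend on $n,t,T$ or $y_1^T$.

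### 3.1 Hypothesis

Our basic bounds need no smoothness. They are expressed through the best trade-offs between approximation and stochastic error:

$$
\varepsilon_b=\min_{i\in I}\big\{\|q_2-P_iq_2\|_{1,\infty}+\sigma_i\big\},\qquad
\varepsilon_F=\min_{j\le J}\Big\{\sup_{|w|\le1}\|Qw-P_jQw\|_1+\sigma_j\Big\}.
$$

The quantity $\varepsilon_B$ is defined like $\varepsilon_F$, with $Q^*$ in place of $Q$.

For $\gamma>0$, consider the functions on Euclidean space whose derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by $L$, those of the highest order being $(\gamma-\lceil\gamma\rceil+1)$-Hölder with constant $L$. Let $\mathcal H(\gamma,L)$ be the set of their restrictions to $\mathcal S$, or to $\mathcal Y$. By convention, $\mathcal H(0,L)$ imposes no condition. Fix $L>1$, $\alpha_F,\beta,\beta'\in(0,\ell]$ and $\alpha_B\in[0,\ell]$.

$[\mathcal B]$ For all $s,s',y$:

1. $q_1(s,\cdot)\in\mathcal H(\alpha_F,L)$ and $q_1(\cdot,s')\in\mathcal H(\alpha_B,L)$.
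2. $q_2(\cdot,y)\in\mathcal H(\beta,L)$ and $q_2(s,\cdot)\in\mathcal H(\beta',L)$.

Let $\Theta$ be the class of models satisfying $[\mathcal A]$ and $[\mathcal B]$. On $\Theta$,

$$
\varepsilon_b\le C\psi_b,\qquad\varepsilon_F\le C\psi_F,\qquad\varepsilon_B\le C\psi_B. \tag{10}
$$

Indeed, Taylor's formula and (6) give $\|g-P_jg\|_\infty\le C2^{-j\gamma}$ for $g\in\mathcal H(\gamma,L)$ and $0<\gamma\le\ell$. The three approximation errors are therefore at most $C(2^{-j\beta}+2^{-k\beta'})$, $C2^{-j\alpha_F}$ and $C2^{-j\alpha_B}$. For $\varepsilon_b$, take $2^{-j\beta}\asymp2^{-k\beta'}\asymp\psi_b$. For $\varepsilon_F$, take $2^{-j\alpha_F}\asymp\psi_F$, and similarly for $\varepsilon_B$. In each case $\log n\le C2^{jd}$, so the stochastic term has the required order and the levels are admissible for large $n$. Bounded $n$ and the case $\alpha_B=0$ are trivial.

### 3.2 Convergence of the forward operator

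Let $W_j$ consist of $\mathbb B_j$ and of all the functions

$$
\frac{u_1u_2}{(u_3\vee\kappa^{-1})^2},\qquad\frac{\xi_0}{u_3\vee\kappa^{-1}},\qquad u_1,u_2,u_3\in U_j.
$$

These classes are deterministic and increase with $j$. Under $[\mathcal I]$, their elements are bounded by $\kappa^4$.

**Lemma 1** *Assume $[\mathcal A]$ and $[\mathcal I]$. There is $\lambda_0$, depending only on $\kappa_0,m,\ell$ and the domains, such that for $\lambda\ge\lambda_0$ the following hold on an event $\Omega_n$ of probability at least $1-n^{-2}$:*

$$
\|\tilde q_i-P_iq_2\|_{1,\infty}\le\sigma_i\qquad(i\in I), \tag{11}
$$

$$
\|\hat Q_jw-P_jQw\|_1\vee\|\hat Q_j^*w-P_jQ^*w\|_1\le\sigma_j\qquad(j\le J,\ w\in W_j). \tag{12}
$$

*Proof of Lemma 1* For bounded $g$ on $\mathcal S^2$, let $\nu_n(g)=n^{-1}\sum_rg(X_{r-1},X_r)-\iint gq_1$. We first show, by the argument of Glynn and Ormoneit (2002), that

$$
\mathbb P\big(|\nu_n(g)|>C\|g\|_\infty\sqrt{x/n}\big)\le2e^{-x},\qquad x\ge1. \tag{13}
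$$

Put $\Gamma(s)=\sum_{r\ge1}\{\mathbb E[g(X_{r-1},X_r)|X_0=s]-\iint gq_1\}$. The minorization in $[\mathcal A]$1 gives $\|\Gamma\|_\infty\le C\|g\|_\infty$. The variables

$$
g(X_{r-1},X_r)-\iint gq_1+\Gamma(X_r)-\Gamma(X_{r-1})
$$

are martingale differences bounded by $C\|g\|_\infty$. Their sum is $n\nu_n(g)+\Gamma(X_n)-\Gamma(X_0)$. Azuma's inequality gives (13).

We now prove (12). By duality and (6),

$$
\|\hat Q_jw-P_jQw\|_1=\sup_{|g|\le1}\nu_n(w\otimes P_jg)\le\Lambda\sup_{v\in\mathbb B_j}|\nu_n(w\otimes v)|.
$$

For the supremum norm, $\{w\otimes v:w\in W_j,\ v\in\mathbb B_j\}$ is a union of three $C$-Lipschitz images of unit balls of dimension at most $4\dim V_j$. For each $l\ge0$, it therefore has a $2^{-l}$-net with at most $\exp\{C(l+1)2^{jd}\}$ points.

Write each element as $g_0+\sum_{l\ge1}(g_l-g_{l-1})$, where $g_l$ is a nearest point of the $l$th net. The term of index $l$ has norm at most $C2^{-l}$ and takes at most $\exp\{C(l+1)2^{jd}\}$ values. Apply (13) to each value, with $x=C'(l+1)(2^{jd}+\log n)$. If $C'$ is large, the failure probabilities, summed over these values, over $l$ and over $j\le J$, total at most $n^{-2}/4$. Otherwise,

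$$
\sup_{w,v}|\nu_n(w\otimes v)|\le C\sum_{l\ge0}2^{-l}\sqrt{(l+1)(2^{jd}+\log n)/n}\le C\sigma_j/\lambda.
$$

The same argument applied to $v\otimes w$ handles $\hat Q_j^*$.

For (11), fix $i=(j,k)\in I$ and a cell $E'\subset\mathcal Y$ of level $k$. Let $v\in\mathbb B_j$, and let $u$ be a polynomial of degree less than $\ell$ on $E'$, extended by zero, with $|u|\le1$. Put

$$
D(v,u)=\frac1n\sum_rv(X_r)u(Z_r)-\iint(v\otimes u)\,q_2.
$$

By duality and (6), for every $y\in E'$,

$$
\|(\tilde q_i-P_iq_2)(\cdot,y)\|_1\le\Lambda^2|E'|^{-1}\sup_{v,u}|D(v,u)|.
$$

Since $D$ is bilinear, this supremum is at most twice the maximum over $1/4$-nets of the two unit balls. These nets give at most $\exp(C2^{jd})$ pairs.

Given the states, the variables $v(X_r)u(Z_r)$ are independent, are bounded by one, and have second moment at most $\kappa|E'|$. Their conditional mean is a fixed function of $X_r$, bounded by $\kappa|E'|$. Apply Bernstein's inequality conditionally, and (13) to the conditional means. With probability at least $1-4e^{-x}$,

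$$
|E'|^{-1}|D(v,u)|\le C\Big(\sqrt{2^{kd'}x/n}+2^{kd'}x/n\Big).
$$

Take $x=C'(2^{jd}+\log n)$. As $i\in I$, the right-hand side is at most $C\sigma_i/\lambda$. There are at most $Cn^2$ pairs $(i,E')$, so the total failure probability is at most $n^{-2}/2$ for large $C'$. Taking $\lambda_0$ large completes the proof. □

From now on, $\lambda\ge\lambda_0$ is fixed.

**Lemma 2** *On $\Omega_n$,*

$$
\sigma_{\hat\jmath}+\|\hat f-f\|_1+\sup_y\|\hat b_y-b_y\|_1\le C\varepsilon_b.
$$

*Proof of Lemma 2* Let $i$ attain the minimum defining $\varepsilon_b$. We have $P_{i'}P_i=P_{i\wedge i'}$ and $\sigma_{i\wedge i'}\le\sigma_{i'}$. Hence (11) gives

$$
R(i)\le\max_{i'}\|P_{i'}(q_2-P_iq_2)\|_{1,\infty}\le\Lambda^2\varepsilon_b.
$$

It follows that $R(\hat\imath)+2\sigma_{\hat\imath}\le R(i)+2\sigma_i\le C\varepsilon_b$, which bounds $\sigma_{\hat\jmath}\le\sigma_{\hat\imath}$. Passing through $\tilde q_{i\wedge\hat\imath}$,

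$$
\|\tilde q_{\hat\imath}-\tilde q_i\|_{1,\infty}\le R(i)+2\sigma_{\hat\imath}+R(\hat\imath)+2\sigma_i\le C\varepsilon_b.
$$

Thus $\|\tilde q_{\hat\imath}-q_2\|_{1,\infty}\le C\varepsilon_b$. Integration in $y$, inequality (7) and $f\ge1/\kappa$ give the bound on $\hat f$. The last bound follows from (7) and

$$
\hat b_y-b_y=\big\{[\tilde q_{\hat\imath}(\cdot,y)]_{\hat\jmath}-q_2(\cdot,y)+b_y(f-\hat f)\big\}/\hat f. \qquad\square
$$

**Proposition 1** *Assume $[\mathcal A]$ and $[\mathcal I]$, and put $\varepsilon=\varepsilon_b+\varepsilon_F$. On $\Omega_n$, for all $t\ge1$ and $y_1^t$,*

$$
\|\hat p_t-A\hat f_{t-1|t-1}\|_1+\|\hat f_{t|t}-\Pi_t\hat f_{t-1|t-1}\|_1\le C\varepsilon.
$$

*Proof of Proposition 1* The left-hand side is at most $\kappa+2$. We may therefore suppose that $\varepsilon$ is below a small constant.

By Lemma 2, we can choose a constant $C_1\ge(1+\Lambda)\kappa^4$ such that $\sigma_{\hat\jmath}\le C_1\varepsilon$. Let $j_*$ be the first level with $\sigma_{j_*}\ge C_1\varepsilon$. Since $\sigma_0\le\varepsilon$ and $\sigma_{j+1}\le2^{d/2}\sigma_j$, we have $\sigma_{j_*}\le2^{d/2}C_1\varepsilon$. In particular, $j_*\le J$ for small $\varepsilon$. As $\sigma_j$ is strictly increasing, we also have $j_*\ge\hat\jmath$ and $j_*\ge j_F$, where $j_F$ attains the minimum defining $\varepsilon_F$.

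Let $w\in W_{j_*}$ and $j_*\le l\le J$. Since $\mathrm{Id}-P_l=(\mathrm{Id}-P_l)(\mathrm{Id}-P_{j_F})$,

$$
\|Qw-P_lQw\|_1\le(1+\Lambda)\kappa^4\varepsilon\le\sigma_l.
$$

Together with (12), this gives $\|\hat Q_lw-Qw\|_1\le2\sigma_l$. Hence $j_*$ passes the test defining $j(w)$. Using that test with $l=j_*$, we obtain

$$
j(w)\le j_*,\qquad\|\hat Q_{j(w)}w-Qw\|_1\le6\sigma_{j_*}\qquad(w\in W_{j_*}). \tag{14}
$$

We now show by induction that

$$
w_t\in W_{j_*},\qquad c_t\ge\frac1{2\kappa^2},\qquad\|fw_t-c_t\hat f_{t|t}\|_1\le\kappa^4\|f-\hat f\|_1. \tag{15}
$$

This holds at $t=0$ for both choices of $w_0$. Suppose that it holds at $t-1$. We have $Qw_{t-1}=A(fw_{t-1})$, the operator $A$ is an $L^1$ contraction, and $0\le A\hat f_{t-1|t-1}\le\kappa$. By (7), (14) and Lemma 2,

$$
\|\hat p_t-A\hat f_{t-1|t-1}\|_1\le2\kappa^2\big(6\sigma_{j_*}+\kappa^4\|f-\hat f\|_1\big)\le C_2\varepsilon.
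$$

Since $\hat p_t$ and $b_{y_t}$ are bounded by $\kappa$,

$$
\|\hat b_{y_t}\hat p_t-b_{y_t}A\hat f_{t-1|t-1}\|_1\le\kappa\|\hat b_{y_t}-b_{y_t}\|_1+\kappa C_2\varepsilon\le C_3\varepsilon.
$$

The constants $C_2$ and $C_3$ do not depend on $t$. By (3), $c_t\ge\kappa^{-2}-C_3\varepsilon\ge1/(2\kappa^2)$ for small $\varepsilon$. By (14), $\hat p_t\in U_{j_*}$, and since $\hat\jmath\le j_*$ we get $w_t\in W_{j_*}$. Finally, $c_t\hat f_{t|t}=\hat fw_t$, which gives the last part of (15).

The two preceding displays thus hold for every $t$. With (3) and (4), they prove the proposition. □

### 3.3 Exponential forgetting of initial conditions

The next result is classical (see Del Moral and Guionnet 2001; Cappé et al. 2005, Chap. 4). We include a proof under $[\mathcal A]$.

**Proposition 2** *Under $[\mathcal A]$, for all $r\le t$ and all densities $\xi,\xi'$,*

$$
\sup h_{r,t}\le\kappa^{3m}\inf h_{r,t},\qquad
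\|\Pi_{r,t}\xi-\Pi_{r,t}\xi'\|_1\le C\rho^{t-r}\|\xi-\xi'\|_1,
$$

*where $\rho=(1-\kappa^{-2m})^{1/m}$. The same holds for the reversed model.*

*Proof of Proposition 2* Bounding the $m-1$ intermediate emission factors, if any, and using $\kappa^{-1}\le a^{(m)}\le\kappa$, we find

$$
\kappa^{-m}b_{y_{r+m}}(s')\le(G_{r+1}\cdots G_{r+m})(s,s')\le\kappa^mb_{y_{r+m}}(s'). \tag{16}
$$

The first claim follows from (16) if $t-r\ge m$, and from (3) otherwise.

For $r<l\le t$, the kernels $M_l(s,s')=G_l(s,s')h_{l,t}(s')/h_{l-1,t}(s)$ are Markov, and

$$
\Pi_{r,t}\xi=N(\xi h_{r,t})M_{r+1}\cdots M_t.
$$

By (16), a product of $m$ consecutive kernels $M_l$ dominates $\kappa^{-2m}$ times a density that does not depend on the starting point. It therefore contracts $L^1$ distances between densities by the factor $1-\kappa^{-2m}$. By (4), the map $\xi\mapsto N(\xi h_{r,t})$ is $2\kappa^{3m}$-Lipschitz. This proves the second claim. Only $[\mathcal A]$ with constant $\kappa$ was used, so the proof covers the reversed model. □

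### 3.4 Convergence of the filtering densities

**Theorem 1** *Under $[\mathcal A]$ and $[\mathcal I]$, on the event $\Omega_n$ of probability at least $1-n^{-2}$,*

$$
\sup_{t\ge1}\ \sup_{y_1^t}\big(\|\hat f_{t|t}-f_{t|t}\|_1+\|\hat p_t-p_t\|_1\big)\le C(\varepsilon_b+\varepsilon_F).
$$

*If $[\mathcal B]$ also holds, the right-hand side is at most $C(\psi_b+\psi_F)$.*

*Proof of Theorem 1* We have the telescoping identity

$$
\hat f_{t|t}-f_{t|t}=\sum_{r=1}^t\big(\Pi_{r,t}\hat f_{r|r}-\Pi_{r,t}\Pi_r\hat f_{r-1|r-1}\big). \tag{17}
$$

By Propositions 1 and 2, the term of index $r$ has norm at most $C\rho^{t-r}(\varepsilon_b+\varepsilon_F)$. Summation gives the bound for the filter. For the prediction, use

$$
\|\hat p_t-p_t\|_1\le\|\hat p_t-A\hat f_{t-1|t-1}\|_1+\|\hat f_{t-1|t-1}-f_{t-1|t-1}\|_1.
$$

The last assertion follows from (10). □

## 4 Convergence of the smoothing densities

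By (5), it remains to control the backward predictions and to combine them with the filter.

### 4.1 Convergence of the backward recursion

Put $g_t=p_t^*/f$ and $\hat g_t=\hat p_t^*/\hat f$.

**Proposition 3** *Under $[\mathcal A]$ and $[\mathcal I]$, we have $g_t\ge\kappa^{-3m}$ and $0\le\hat g_t\le\kappa^2$. On $\Omega_n$, for all $1\le t\le T$ and $y_1^T$,*

$$
\|\hat g_t-g_t\|_1\le C(\varepsilon_b+\varepsilon_B).
$$

*Proof of Proposition 3* By (5), $g_t=h_{t,T}/\int fh_{t,T}$, so the lower bound follows from Proposition 2. The bounds on $\hat g_t$ hold by construction.

On $\Omega_n$, the proofs of Proposition 1 and Theorem 1 are deterministic. They use only $[\mathcal A]$ with constant $\kappa$, Lemma 2 and (12). The reversed model has the same $f$ and $b$, and (12) includes $\hat Q_j^*$. These proofs therefore give $\|\hat p_t^*-p_t^*\|_1\le C(\varepsilon_b+\varepsilon_B)$. We conclude with Lemma 2 and

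$$
\|\hat g_t-g_t\|_1\le\kappa\|\hat p_t^*-p_t^*\|_1+\kappa^3\|\hat f-f\|_1. \qquad\square
$$

### 4.2 Convergence of the smoothing densities

Our main result concerns the worst error over all horizons, times and observed sequences,

$$
\mathcal E_n=\sup_{T\ge1}\ \sup_{1\le t\le T}\ \sup_{y_1^T}\|\hat f_{t|T}-f_{t|T}\|_1.
$$

**Theorem 2** *Under $[\mathcal A]$ and $[\mathcal I]$, for every $n\ge2$ and every law of $X_0$,*

$$
\mathbb P\big(\mathcal E_n>C(\varepsilon_b+\varepsilon_F+\varepsilon_B)\big)\le n^{-2}.
$$

*If $[\mathcal B]$ also holds, then*

$$
\mathcal E_n\le C(\psi_b+\psi_F+\psi_B)
$$

*in expectation, and almost surely for all large $n$. When the four exponents equal $\zeta$, this bound is $Cn^{-\zeta/(2\zeta+d+d')}$.*

The estimator uses neither the exponents nor $L$.

*Proof of Theorem 2* The case $t=T$ is Theorem 1. Let $t<T$. By (3), $f_{t|t}\le\kappa^4$. By Proposition 3, $\int f_{t|t}g_t\ge\kappa^{-3m}$. Hence (4), (5) and (9) give

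$$
\|\hat f_{t|T}-f_{t|T}\|_1\le2\kappa^{3m}\big(\kappa^2\|\hat f_{t|t}-f_{t|t}\|_1+\kappa^4\|\hat g_t-g_t\|_1\big).
$$

On $\Omega_n$, apply Theorem 1 and Proposition 3. The remaining statements follow from (10), the bound $\mathcal E_n\le2$, and the Borel–Cantelli lemma. □

*Remark 1* If $\xi_0$ is arbitrary, possibly unknown or unbounded, one may still use $w_0=1$. By Proposition 2, (4) and (5), the exact densities $f_{t|T}$ started from $\xi_0$ and from $f$ differ by at most $C\rho^t\|\xi_0-f\|_1$. The filtering and smoothing bounds then hold at time $t$ with this additional term, which is negligible for $t\ge C\log n$.

## 5 Optimality of the rates

The upper bounds hold for all times and observations at once. We now show that they cannot be improved even for one time and one observed sequence, both fixed in advance.

**Theorem 3** *Let the learning sequence be stationary, and let $\xi_0$ be either $f$ or any given density. For all $n\ge2$, $2\le t\le T$, $y_1^T$, and every estimator $\check f$,*

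$$
\sup_\Theta\mathbb E\|\check f-f_{t|T}\|_1\ge c\big(\psi_b+\psi_F+\mathbf 1_{\{t<T\}}\psi_B\big).
$$

*Proof of Theorem 3* We use Assouad's method (see Tsybakov 2009) on three families of models, all with $f=1$.

Choose disjoint closed cubes $D,D'\subset\mathcal S$. Let $u\ne0$ be smooth and supported in $D$, with $|u|\le1$ and $\int u=0$. For $h\in(0,1]$, split $D'$ into $\lceil1/h\rceil^d$ equal cubes. In the $i$th cube, place a rescaled copy $\phi_i$ of a fixed non-zero smooth function with mean zero, bounded by one and compactly supported in the open unit cube. For a vector of signs $\tau$, put $\phi_\tau=\sum_i\tau_i\phi_i$. Then

$$
u\phi_\tau=0,\qquad\int\phi_i^2\le h^d,\qquad\sum_i\|\phi_i\|_1\ge c.
$$

Let $K$ be smooth and supported in the open unit ball of $\mathbb R^{d'}$, with $0\le K\le1$, $K(0)=1$ and $\int K\le1/2$. For $z\in\mathcal Y$ and $h'\in(0,1]$, set

$$
\chi_{z,h'}(y)=K\Big(\frac{y-z}{h'}\Big)-\int_{\mathcal Y}K\Big(\frac{x-z}{h'}\Big)dx. \tag{18}
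$$

This function has mean zero on $\mathcal Y$ and is bounded by one. It satisfies $\chi_{z,h'}(z)\ge1/2$ and $\int_{\mathcal Y}\chi_{z,h'}^2\le(h')^{d'}$.

For a small constant $\eta\le1/4$, the three families are as follows.

| Family | $a(s'\mid s)$ | $b(y\mid s)$ | Scales |
|---|---|---|---|
| (b) | $1$ | $1+\delta\chi_{y_t,h'}(y)\phi_\tau(s)$ | $\delta=\eta\psi_b$, $h^\beta=(h')^{\beta'}=\psi_b$ |
| (F) | $1+\delta u(s)\phi_\tau(s')$ | $1+\eta\chi_{y_{t-1},1}(y)u(s)$ | $\delta=\eta\psi_F$, $h=n^{-1/(2\alpha_F+d)}$ |
| (B), if $t<T$ | $1+\delta\phi_\tau(s)u(s')$ | $1+\eta\chi_{y_{t+1},1}(y)u(s)$ | $\delta=\eta\psi_B$, $h=n^{-1/(2\alpha_B+d)}$ |

Each $a$ is doubly stochastic, so $f=1$. Each perturbation is bounded by $\eta$ and has Hölder norm at most $C\eta$ in each variable, for the exponent prescribed by $[\mathcal B]$. All these models thus belong to $\Theta$ when $\eta$ is small.

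We next compute $f_{t|T}$. In family (b), the states are independent and

$$
f_{t|T}=1+\delta\chi_{y_t,h'}(y_t)\phi_\tau.
$$

For the other two families, write $b_y=1+\eta\chi(y)u$.

With the transition density of (F), every prediction has the form $1+x\phi_\tau$ for a real number $x$. Since $u\phi_\tau=0$, the filter at time $r\ge1$ is $1+\eta\chi(y_r)u+x\phi_\tau$. Therefore

$$
p_{r+1}=1+\delta\eta\|u\|_2^2\,\chi(y_r)\,\phi_\tau.
$$

With the transition density of (B), every prediction has the form $1+xu$. The filter at time $r\ge1$ is then constant on $D'$, so $p_{r+1}=1$.

These two forms of transition density are time reversals of each other. Formula (5) now gives

$$
f_{t|T}=1+\eta\chi(y_t)u+\delta\eta\|u\|_2^2\,\chi(y_{t\mp1})\,\phi_\tau,
$$

with $t-1$ in family (F) and $t+1$ in family (B). In all three families, therefore,

$$
f_{t|T}=g+\theta\delta\phi_\tau,
$$

where $g$ and $\theta$ do not depend on $\tau$, and $\theta\ge c$.

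Let $\tau$ and $\tau'$ differ only in coordinate $i$. We bound the Kullback divergence between the two laws of the learning sequence by the chain rule and the $\chi^2$ divergence, using that all densities are at least $1/2$. The bound is $8n\delta^2h^d(h')^{d'}$ in family (b), and $8n\delta^2h^d$ in the other two. In each case it equals $8\eta^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

On the $i$th cube, the two targets are at $L^1$ distance $2\theta\delta\|\phi_i\|_1$. The two risks of $\check f$ on this cube therefore sum to at least $\theta\delta\|\phi_i\|_1$. Averaging over $\tau$ and summing over $i$ gives a risk of at least $c\delta$. The largest of the bounds for the three families proves the theorem. □

When all exponents equal an integer $\zeta$, the perturbations have uniformly bounded partial derivatives of order $\zeta$, including the mixed ones. The lower bound thus also holds on the class considered by Monbet et al. (2008). When $\alpha_B=0$ we have $\psi_B=1$, so that uniformly consistent smoothing is impossible although Theorem 1 applies.

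*Remark 2* Some restriction on $\xi_0$ is needed in Theorem 2. Let all exponents equal $\zeta$, and take $h=n^{-1/(2\zeta+2d)}$ and $\delta=\eta h^\zeta$. Let $\chi$ be the analogue of (18) on $\mathcal S$, of width $h$ and centred at an interior point. Consider $b=1$ and $a(s'|s)=1+\delta\chi(s)\phi_\tau(s')$, with a known $\xi_0$ supported in $\{\chi\ge1/4\}$. Then $f_{1|1}=1+\theta\delta\phi_\tau$ with $\theta\ge1/4$, and neighbouring models have divergence at most $8n\delta^2h^{2d}=8\eta^2$. The same argument gives a risk of at least $cn^{-\zeta/(2\zeta+2d)}$. For $d>d'$, the improved rate therefore cannot hold at $t=1$ uniformly over all known initial densities.

## 6 Application to forecasting

In practice the state is usually reconstructed by its conditional mean. Monbet et al. (2008) deduce the rate (1) for conditional moments from their $L^1$ bound. Theorem 2 improves this in the same way, but moments can be estimated faster than densities. The corresponding effect for a single conditional distribution is described by Tang and Yang (2025).

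In this section, the four exponents equal $\zeta$ and $\xi_0=f$. Put

$$
\|g\|_-=\sup_{\varphi\in\mathcal H(\zeta,1)}\Big|\int\varphi g\Big|\le\|g\|_1,\qquad
\psi_0=(\log n/n)^{\zeta/(2\zeta+d')}.
$$

The norm $\|\cdot\|_-$ controls every fixed moment.

We use a different estimator, which depends on $\zeta$ and $L$ and is not intended as an algorithm. Fix a sequence of models which is dense in $\Theta$ for the supremum norm on $(q_1,q_2)$. Select the first one that satisfies (11), and (12) for $w\in\mathbb B_j$, with the thresholds doubled. Such a model exists on $\Omega_n$. If there is none, take the first model of the sequence. Quantities computed in the selected model carry a bar.

**Theorem 4** *Suppose that all exponents equal $\zeta$, that $\xi_0=f$, and that $d<2\zeta+d'$. Then*

$$
\sup_\Theta\mathbb E\sup_{1\le t\le T,\ y_1^T}\|\bar f_{t|T}-f_{t|T}\|_-\le C\psi_0.
$$

*Conversely, for large $n$ and a stationary learning sequence, every estimator of the function $y\mapsto\mathbb E(S_1|Y_1=y)$ has maximal risk over $\Theta$ at least $c\psi_0$ in the supremum norm.*

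With $\zeta=2$ and the dimensions $d=1$, $d'=2$ of the wind–wave example of Monbet et al., the exponent for the forecast rises from $2/7$ to $1/3$.

*Proof of Theorem 4* For the upper bound, it suffices to work on $\Omega_n$. Put $\Delta_1=\bar q_1-q_1$ and $\Delta_2=\bar q_2-q_2$. For $v,v'\in\mathbb B_j$, the selection rule and the smoothness of $\Delta_2$ in $y$ give

$$
\Big|\iint(v\otimes v')\Delta_1\Big|\le C(\sigma_j\wedge1),\qquad
\sup_y\Big|\int v\,\Delta_2(\cdot,y)\Big|\le C\big\{(\sigma_{jk}+2^{-k\zeta})\wedge1\big\}.
$$

These bounds hold for all $j,k\ge0$, being trivial for inadmissible levels. After optimizing in $k$, both are at most

$$
C\big((2^{jd}+\log n)/n\big)^{\zeta/(2\zeta+d')}\le C\psi_0\,2^{jd\zeta/(2\zeta+d')}.
$$

Any $\varphi\in\mathcal H(\zeta,1)$ is the sum of the functions $(P_j-P_{j-1})\varphi\in C2^{-j\zeta}\mathbb B_j$, where $P_{-1}=0$. Expand the test functions in this way, using the larger of the two levels in the case of $\Delta_1$. The series converge because $d<2\zeta+d'$. Hence, uniformly in $y$ and $\varphi\in\mathcal H(\zeta,1)$,

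$$
\|\Delta_2(\cdot,y)\|_-+\|(\bar Q-Q)\varphi\|_-+\|(\bar Q^*-Q^*)\varphi\|_-\le C\psi_0. \tag{19}
$$

Write $\bar g\approx g$ if both functions belong to $\mathcal H(\zeta,C)$ and $\|\bar g-g\|_-\le C\psi_0$. Up to a change of radius, Hölder balls are stable under products and under reciprocals of functions bounded below. The identities

$$
\bar g\bar g'-gg'=(\bar g-g)\bar g'+g(\bar g'-g'),\qquad1/\bar g-1/g=(g-\bar g)/(g\bar g)
$$

show that these operations preserve $\approx$. So does $N$, for functions whose integrals are bounded below. Thus (19) gives $\bar f\approx f$, by integration in $y$, and then $\bar b_y\approx b_y$.

The sections of $a$ and $\bar a$ in either variable belong to $\mathcal H(\zeta,C)$. This set is convex, and it is uniformly closed by the Arzelà–Ascoli theorem. It therefore contains $A\xi$ and $\bar A\xi$ for every density $\xi$. By (3), all predictions and filters of the two models lie in one fixed Hölder ball. Moreover,

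$$
\|Qg\|_\infty+\|Ag\|_\infty\le C\|g\|_-. \tag{20}
$$

For a density $\xi$ in that ball, write

$$
\bar A\xi-A\xi=(\bar Q-Q)(\xi/\bar f)+Q(\xi/\bar f-\xi/f).
$$

By (19) and (20), $\bar A\xi\approx A\xi$, and consequently $\bar\Pi_r\xi\approx\Pi_r\xi$. Also, (3), (4) and (20) give $\|\Pi_{r+1}\xi-\Pi_{r+1}\xi'\|_1\le C\|\xi-\xi'\|_-$ for any two densities. By Proposition 2,

$$
\|\Pi_{r,t}\xi-\Pi_{r,t}\xi'\|_-\le C\rho^{t-r}\|\xi-\xi'\|_-\qquad(r\le t).
$$

Apply (17) to the barred filter, with the additional initial term $\Pi_{0,t}\bar f-\Pi_{0,t}f$. We obtain $\bar f_{t|t}\approx f_{t|t}$, and then $\bar p_t\approx p_t$, uniformly in $t$ and in the observations. The reversed models give $\bar p_t^*\approx p_t^*$ in the same way. The normalizing integral in (5) is at least $\kappa^{-3m}$ in both models, so $\bar f_{t|T}\approx f_{t|T}$.

For the lower bound, let $(h')^\zeta=\psi_0$ and $\delta=\eta\psi_0$. Choose $M\ge c(h')^{-d'}$ points $z_i\in\mathcal Y$ at mutual distance at least $h'$. Take a smooth $u$ with $|u|\le1$, $\int u=0$ and $\int s\,u(s)\,ds\ne0$. For small $\eta$, the models

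$$
a=1,\qquad b_i(y|s)=1+\delta\chi_{z_i,h'}(y)u(s)
$$

belong to $\Theta$. Since $\chi_{z_i,h'}(z_i)\ge1/2$ and $\chi_{z_l,h'}(z_i)\le0$ for $l\ne i$, their conditional mean functions are at mutual distance at least $c\delta$. The divergence of each learning law from that of the model $a=b=1$ is at most $n\delta^2(h')^{d'}=\eta^2\log n$. This is less than $(\log M)/10$ for small $\eta$ and large $n$. By Fano's inequality, every test between the $M$ models has average error probability at least $1/2$. The maximal risk is therefore at least $c\delta$. □

We do not determine the optimal forecasting rate when $d\ge2\zeta+d'$. Theorems 1–3 hold in all dimensions.
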